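\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\EX}{\mathbf{E}}
\newcommand{\PR}{\mathbf{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\mbf}{\mathbf}
\newcommand{\MM}{\mathsf{M}/\mathsf{M}/1}
\newcommand{\GG}{\mathsf{GI}/\mathsf{GI}/1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\title{Quantum Information through Queues: Positive Capacity Beyond the Fifty Percent Erasure Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qubits that wait for a server may be erased while they wait. The classical capacity of such an erasure queue-channel depends on the erasures only through their average rate $p$. We show that the unassisted quantum capacity also depends on their correlations, and that a queue can carry quantum information while erasing almost every qubit. First, for an arbitrary stationary ergodic erasure process, we prove that the quantum capacity is zero if and only if two copies of the process can be coupled so that no qubit survives in both. Next, we study the $\MM$ queue with unit service rate, arrival rate $1-\eps$ and exponential decoherence at a small rate $\kappa$, and locate two transitions up to constant factors. The memoryless formula $\max(1-2p,0)$ is exact until $\eps$ falls to the order $\kappa^{1/3}$, after which it is strictly exceeded. The capacity vanishes only when $\eps$ is of order $\kappa/\ln(1/\kappa)$, where a fraction of order $1/\ln(1/\kappa)$ of the qubits survive. For each fixed $p\in[1/2,1)$ and all small enough $\kappa$, the capacity is $\exp(-\Theta(1/(1-p)))$.
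\end{abstract}

\section{Introduction}

A device that handles qubits one at a time makes the other qubits wait, and waiting qubits decohere. Chatterjee, Jagannathan and Mandayam~\cite{CJM} modelled this by a single server queue in which the erasure probability of a qubit grows with its waiting time. If qubits arrive at rate $\lambda$ and a fraction $p$ of them is erased, this `queue-channel' carries $\lambda(1-p)$ classical bits per second. They left open what quantum codes can achieve, noting that a code protects the qubits but also loads the queue.

In this paper, we study the limit of all such codes, namely the \emph{quantum capacity} of the erasure queue-channel. There is a natural guess for it. Independent erasures have quantum capacity $(1-2p)^+=\max(1-2p,0)$, and the cutoff at $p=1/2$ is enforced by the no-cloning theorem~\cite{BDS}. In a queue the erasures come in bursts. But the receiver sees where they are, so their correlations tell it nothing new, and they have no effect on the classical capacity. Is the quantum capacity therefore $\lambda(1-2p)^+$?

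We show that the answer is no, already for the $\MM$ queue. The environment collects the erased qubits, and a quantum code must favour the receiver over the environment. When erasures are independent, these two parties differ only in how many qubits they get. In a queue they also differ in the patterns that they get. Whenever the queue empties, the receiver obtains a long unbroken run of qubits. The environment obtains such a run only after an unusually large backlog has formed. A code can exploit this difference even when the environment takes nearly all of the qubits.

\subsection{Related Literature}

Queue-channels originate in~\cite{CSV}, and their quantum version in~\cite{CJM}. Unlike in~\cite{AV}, no information is carried by timing. Later work showed that entangled codewords do not raise the classical capacity of the erasure queue-channel~\cite{MJC}, and treated unital noise~\cite{SCJMT}, networks~\cite{MJ} and explicit codes~\cite{MJCT}. These results all concern classical information.

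Multi-letter formulas for the quantum capacity of channels with memory appear in~\cite{KW,BD}, and Hamada~\cite{Ham} gave achievable rates for correlated errors. Such formulas do not by themselves tell us when the capacity is positive, which is a difficult question even without memory (see the discussion in~\cite{SW}).

The closest earlier result to our positivity criterion is Gottesman's theorem~\cite{Got} that a quantum secret can be shared according to any monotone access structure that respects no-cloning. Alhejji \emph{et al.}~\cite{Alh} recently studied the attainable probabilities of perfect recovery after erasure. Both works allow shares of unrestricted dimension, whereas here each share is one qubit. We handle this restriction through the logarithmic singularity of the entropy, a mechanism used by Leung and Watrous~\cite{LW} and developed by Siddhu~\cite{Sid}. We also use the quantum parity code of Ralph, Hayes and Gilchrist~\cite{RHG}. Couplings that keep random walks apart were studied in another setting in~\cite{AHMWW}.

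\subsection{Contributions}

We first determine exactly when a stationary ergodic qubit erasure channel has zero quantum capacity (Theorem~\ref{thm:criterion}). This happens if and only if two copies of the erasure process can be coupled with no common survivor, or equivalently, if and only if the channel is antidegradable. Thus cloning is the only obstruction to quantum communication in this class, whatever the memory.

Next, we consider exponential decoherence at a small rate $\kappa$, with unit service rate and arrival rate $1-\eps$. For $\GG$ queues with bounded second moments, we show that a rate $e^{-O(\kappa/\eps)}$ is achievable from $\eps=\kappa$ down to $\eps$ of order $\kappa/\ln(1/\kappa)$ (Theorem~\ref{thm:heavy}).

Finally, for the $\MM$ queue, we prove that both this exponent and this range have the right order. We also show that the memoryless formula ceases to be exact at $\eps$ of order $\kappa^{1/3}$ (Theorem~\ref{thm:mm1}). As a consequence, we find the largest quantum throughput over all arrival rates up to an error that is exponentially small in $\kappa^{-1/2}$. Between the two transitions we bound the capacity but do not compute it exactly.

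\section{System Model}

\subsection{Queuing Discipline}

Qubits are served in order of arrival by one server. The service times $S_j$ are i.i.d.\ with mean $1$. The interarrival times $T_j$ are i.i.d.\ with mean $1/\lambda$ and independent of the service times, where $\lambda=1-\eps\in(0,1)$. Qubit $j$ waits a time $V_j$ for the server and spends a time $W_j=V_j+S_j$ in the system, where
\[
V_{j+1}=(V_j+\xi_j)^+,\qquad \xi_j=S_j-T_j,\qquad \EX\xi_j=-\eps/\lambda .
\]
The queue is in steady state. In the $\MM$ queue, $S_j$ and $T_j$ are exponential, $W_j$ is exponential with rate $\eps$, and $\PR(V_j>v)=\lambda e^{-\eps v}$.

\subsection{Error Model}

Let $U_j=1$ if qubit $j$ is delivered intact, and $U_j=0$ if it is replaced by an erasure flag. Given the waiting times, the $U_j$ are independent, and $U_j=1$ with probability $e^{-\kappa W_j}$. The process $\mbf U=(U_j)$ is stationary and ergodic. Its erasure rate is $p=\PR(U_j=0)$, which equals $\kappa/(\eps+\kappa)$ for the $\MM$ queue.

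In Sections~\ref{sec:capacity} and~\ref{sec:criterion}, $\mbf U$ may be \emph{any} stationary ergodic binary process independent of the input. We write $[n]=\{1,\dots,n\}$, $U^n=\{j\in[n]:U_j=1\}$ and $\bar U^n=[n]\setminus U^n$. The von Neumann entropy $H$, the binary entropy $h_2$ and $\log$ are to the base $2$.

\section{Quantum Capacity of the Queue-channel}
\label{sec:capacity}

\subsection{Definitions}

\begin{definition}
An $(n,k)$ code consists of a channel that encodes $k$ qubits into $n$ qubits, and a decoder that acts on the surviving qubits and may depend on $U^n$. A rate $R$ is achievable if there are $(n,\lfloor nR\rfloor)$ codes whose entanglement fidelity on a maximally entangled input, averaged over $U^n$, tends to one. The supremum of achievable rates is denoted by $q$. The quantum capacity of the queue-channel is $Q=\lambda q$ qubits/sec.
\end{definition}

The sender knows the statistics of the queue but not its realization, and has no feedback. It does not matter whether the receiver knows the waiting times, since it can sample them from their conditional law given $U^n$.

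For an $n$-qubit state $\rho$ and $A\subseteq[n]$, let $\rho_A$ be the marginal on $A$, and put
\[
I_\rho(A)=H(\rho_A)-H(\rho_{[n]\setminus A}).
\]
The environment receives the pattern and the erased qubits, so $\EX I_\rho(U^n)$ is the coherent information of $n$ channel uses. The following formula has the usual form. We include a proof because we assume only ergodicity.

\begin{proposition}
\label{prop:formula}
$q=\sup_n\max_\rho\frac1n\EX I_\rho(U^n)$.
\end{proposition}
\begin{IEEEproof}
The converse is standard. By data processing and continuity of entropy, a code with fidelity $1-o(1)$ has coherent information at least $k-o(n)$. By convexity, we may take the joint state of the reference and the input to be pure.

For achievability, we let the receiver simulate a memoryless channel. Fix $n$, $\rho$ and $\delta>0$. Let $P$ be the law of $U^n$, and let $P_\delta$ be its mixture with the point mass at $\emptyset$, the latter having weight $\delta$. The memoryless channel that acts on blocks of $n$ qubits with pattern law $P_\delta$ has coherent information at least $\EX I_\rho(U^n)-2\delta n$. Every smaller rate per block is achievable on it by the quantum coding theorem~\cite{Dev}.

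Take such a code with $N=nK$ blocks. Send the blocks in a uniformly random order known to both ends, in $n$ trains of $K$ blocks, with one dummy qubit after each train. The trains start in different residue classes modulo $n$. By the ergodic theorem for the $n$-fold shift, the frequency of a pattern $A$ in each train converges, as $K\to\infty$, to its limiting frequency along that residue class. The average of these $n$ limits is $P(A)$, because $\mbf U$ is ergodic.

The receiver draws multinomial counts $(N_A)$ with parameters $N$ and $P_\delta$. With probability $1-o(1)$, it holds at least $N_A$ blocks of each nonempty pattern $A$. It keeps exactly $N_A$ of them and erases all remaining blocks. In the original order of the blocks, the resulting patterns are uniformly arranged given their counts. They are therefore within $o(1)$ in total variation of an i.i.d.\ $P_\delta$ sequence, and decoding succeeds. Some fixed order is at least as good as the random one. Finally, let $\delta\to0$.
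\end{IEEEproof}

Our upper bounds come from couplings. A \emph{self-coupling} is a pair $(\mbf U,\mbf U')$ of processes, indexed by $j\ge1$, each of which has the law of $\mbf U$. It is \emph{disjoint} if $U_jU'_j=0$ for all $j$ almost surely.

\begin{lemma}
\label{lem:coupling}
For every self-coupling,
\[
(1-2p)^+\le q\le\sup_j\PR(U_j=U'_j=1).
\]
\end{lemma}
\begin{IEEEproof}
The maximally mixed state gives the lower bound. If $R$ purifies $\rho$, then $I_\rho(A)=-H(R|A)$, which increases with $A$ by strong subadditivity. Also, $I_\rho$ changes by at most $2$ when one qubit is added, and it changes sign under complementation. Hence
\[
I_\rho(A)\le I_\rho(A\setminus B)+2|A\cap B|\le-I_\rho(B)+2|A\cap B| .
\]
Take $A$ and $B$ to be the two sets of survivors, average, and apply Proposition~\ref{prop:formula}.
\end{IEEEproof}

\subsection{Remarks}

A small example shows that the lower bound can be strict. Let the surviving positions be a uniformly random translate of $\{0,1,3\}$ modulo $7$, so that $p=4/7$. The translates are the lines of the Fano plane, and each of them supports both logical operators of Steane's seven-qubit code~\cite{Ste}. Hence $q\ge1/7$. Coupling the pattern with its shift by one place leaves one common survivor per period, so $q=1/7$.

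Two further input states will be needed. First, let $\rho$ be the uniform mixture of the $n$-bit strings of even parity. Then $H(\rho_A)=|A|-\mbf 1(A=[n])$, so
\begin{equation}
q\ge1-2p+\frac{\PR(U^n=\emptyset)-\PR(U^n=[n])}{n}.
\label{eq:check}
\end{equation}

Second, consider the quantum parity code~\cite{RHG} on $N$ groups of $r$ qubits. For $s\in\{0,1\}$, its codeword $|s\rangle$ puts each group in the uniform superposition of the strings of parity $s$. A set $A$ that contains a whole group distinguishes the two codewords perfectly. If $A$ contains no whole group, the codewords differ by bit flips outside $A$ and have the same marginal on $A$. A pure state has equal entropies on $A$ and on its complement. So, for the equal mixture $\rho$ of the codewords,
\[
I_\rho(A)=\mbf 1(A\text{ contains a group})-\mbf 1(A\text{ is disjoint from a group}).
\]
Let $d$ be a multiple of $r$, and place the groups at $\{ld+1,\dots,ld+r\}$ for $0\le l<N$. Then $d/r$ translates of this code fill $[Nd]$, and stationarity gives
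\begin{equation}
q\ge\frac{\PR(\text{some group is intact})-\PR(\text{some group is wholly erased})}{Nr}.
\label{eq:parity}
\end{equation}

\section{Erasure Channels with Zero Quantum Capacity}
\label{sec:criterion}

A channel is \emph{antidegradable} if its output can be produced by processing the output of its environment. A family $\mc F$ of subsets of $[n]$ is \emph{increasing} if it is closed under taking supersets.

\begin{theorem}
\label{thm:criterion}
For a qubit erasure channel with a stationary ergodic erasure process, the following are equivalent.
\begin{itemize}
\item[(a)] $q=0$.
\item[(b)] $\PR(U^n\in\mc F)\le\PR(\bar U^n\in\mc F)$ for every $n$ and every increasing $\mc F$.
\item[(c)] $\mbf U$ has a disjoint self-coupling.
\item[(d)] The $n$-use channel is antidegradable for every $n$.
\end{itemize}
Moreover, if an increasing family $\mc F$ has $\gamma=\PR(U^n\in\mc F)-\PR(\bar U^n\in\mc F)>0$, and $m$ is the number of maximal sets outside $\mc F$, then
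\begin{equation}
q\ge\frac{\gamma}{n}\log\left(1+m^{-1/\gamma}\right).
\label{eq:quant}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The main step is~\eqref{eq:quant}. We construct two pure states such that the sets in $\mc F$ distinguish them perfectly, while on every other set their relative entropy is finite.

Since $\gamma>0$, we have $\emptyset\notin\mc F$. Let $\mc M$ be the collection of the $m$ maximal sets outside $\mc F$. Write $|1_B\rangle$ for the basis vector with ones exactly on $B$, and put
\[
|\psi\rangle=\frac1{\sqrt m}\sum_{B\in\mc M}|1_B\rangle,\qquad
|\phi\rangle=|1_{[n]}\rangle,\qquad
\rho=(1-t)|\psi\rangle\langle\psi|+t|\phi\rangle\langle\phi| .
\]
Let $\chi(A)=H(\rho_A)-(1-t)H(\psi_A)-tH(\phi_A)\ge0$. As $\psi$ and $\phi$ are pure,
\[
I_\rho(A)=\chi(A)-\chi([n]\setminus A).
\]

If $A\in\mc F$, then no $B\in\mc M$ contains $A$. So $\psi_A$ and $\phi_A$ are orthogonal, and $\chi(A)=h_2(t)$.

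If $A\notin\mc F$, choose $B\in\mc M$ containing $A$. Any $B'\in\mc M$ with $B'\setminus A=B\setminus A$ is a subset of $B$, and so equals $B$ by maximality. Therefore, projecting the qubits outside $A$ onto $|1_{B\setminus A}\rangle$ takes $|\psi\rangle$ to $m^{-1/2}|1\cdots1\rangle_A$. This is one term of the partial trace, so $\psi_A\ge\phi_A/m$. In terms of the relative entropy $D$,
\[
\chi(A)=tD(\phi_A\|\psi_A)-D(\rho_A\|\psi_A)\le t\log m .
\]

The two cases give $\EX I_\rho(U^n)\ge\gamma h_2(t)-t\log m$. The maximum of the right side over $t$ is $\gamma\log(1+m^{-1/\gamma})$. This proves~\eqref{eq:quant}, and with it (a)$\Rightarrow$(b).

Strassen's theorem~\cite{Str} states that two random subsets of $[n]$ can be coupled with the first inside the second if every increasing family is at least as likely under the second. So (b) gives a disjoint self-coupling on each $[n]$, and a subsequential weak limit gives (c).

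Assume (c), and let the channel act with the pattern $\mbf U'$. The environment samples $U^n$ from its conditional law given the first $n$ entries of $\mbf U'$. It holds every qubit in $U^n$, so it can reproduce the channel by discarding the others. This is (d). Finally, (d) implies $\EX I_\rho(U^n)\le0$ by data processing, which gives (a).
\end{IEEEproof}

When $p=1/2$, a disjoint self-coupling must have $U'_j=1-U_j$. This gives the following.

\begin{corollary}
If $p=1/2$, then $q=0$ if and only if $(U_j)$ and $(1-U_j)$ have the same law.
\end{corollary}

\section{Queues in Heavy Traffic}

The rate in~\eqref{eq:quant} may be extremely small. For queues, the parity code gives a rate that depends only on $\kappa/\eps$, and so does not deteriorate as the coherence time grows with this ratio fixed.

\begin{theorem}
\label{thm:heavy}
Consider a $\GG$ erasure queue-channel with $\EX S_j^2\le\sigma^2$ and $\Var\xi_j\le\sigma^2$. There are $c,C>0$, depending only on $\sigma$, such that
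\[
q\ge e^{-C\kappa/\eps}\qquad\text{whenever }\kappa\le c\text{ and }\frac{C\kappa}{\ln(1/\kappa)}\le\eps\le\kappa .
\]
\end{theorem}
\begin{IEEEproof}
We spread one parity code over a window in which the queue is likely to empty, but unlikely to become very long.

Let $M_k=\sum_{j=1}^k(\xi_j-\EX\xi_j)$. The recursion for $V_j$ gives $V_j\le V_1+2\max_{k<j}|M_k|$. By Doob's inequality and $\max_jS_j\le(\sum_jS_j^2)^{1/2}$,
\begin{equation}
\EX\Big[\max_{1\le j\le n}W_j\,\Big|\,V_1\Big]\le V_1+5\sigma\sqrt n .
\label{eq:max}
\end{equation}
Also, $\EX V_1\le\Var\xi_1/(2|\EX\xi_1|)\le\sigma^2/(2\eps)$ by Kingman's bound~\cite{Kin}.

Put $K=200\sigma^2$, $n_0=\lceil K/\eps^2\rceil$ and $\tau=\min\{j\ge1:V_j=0\}$. If $\tau>n_0+1$, then $V_1+M_{n_0}>\eps n_0$. By Markov's inequality,
\begin{equation}
\PR(\tau>n_0+1)\le\frac{\sigma^2}{2K}+\frac{\sigma}{\sqrt K}<0.1 .
\label{eq:empty}
\end{equation}

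Let $x=\kappa/\eps\ge1$, let $b$ be a large constant depending on $\sigma$, and take $C=8b$. We use~\eqref{eq:parity} with
\[
r=\lceil e^{2bx}\rceil,\qquad d=r\lfloor d_0/r\rfloor,\qquad N=\lceil n_0/d\rceil+1,\qquad\text{where }d_0=(100\sigma\kappa r)^{-2}.
\]
The hypothesis gives $r\le2\kappa^{-1/3}$, so $d_0\ge r$ for small $\kappa$. Hence $d_0/2\le d\le d_0\le\eps^{-2}$ and $Nd\le(K+3)/\eps^2$. For large $b$, it follows that
\[
N\le2(K+3)(100\sigma xr)^2\le e^{5bx}.
\]

Suppose $\tau\le n_0+1$. Then some group lies among the $2d$ qubits starting at $\tau$. Apply~\eqref{eq:max} from the stopping time $\tau$, and use $1-e^{-\kappa w}\le\kappa w$. The probability that the first such group suffers an erasure is at most $5\sigma\kappa r\sqrt{2d}<0.1$. Together with~\eqref{eq:empty}, this shows that some group is intact with probability at least $0.8$.

On the other hand,~\eqref{eq:max} gives $\EX\max_{1\le j\le Nd}W_j\le b/(10\eps)$ for large $b$. So, with probability at least $0.9$, every qubit in the window has conditional survival probability at least $e^{-bx}$. Some group is therefore wholly erased with probability at most
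\[
0.1+N\exp(-re^{-bx})\le0.1+\exp(5bx-e^{bx})\le0.2 .
\]
By~\eqref{eq:parity}, $q\ge0.6/(Nr)\ge e^{-8bx}$.
\end{IEEEproof}

\section{The $\MM$ Erasure Queue-channel}

For the $\MM$ queue we can also prove converses. Here $1-2p=(\eps-\kappa)/(\eps+\kappa)$.

\begin{theorem}
\label{thm:mm1}
There are absolute constants $c,C>0$ such that the $\MM$ erasure queue-channel with $\kappa\le c$ satisfies the following.
\begin{itemize}
\item[(i)] If $\eps\ge(432\kappa)^{1/3}$, then $q=1-2p$.
\item[(ii)] If $C\kappa/\ln(1/\kappa)\le\eps\le c\kappa^{1/3}$, then $q>(1-2p)^+$.
\item[(iii)] If $C\kappa/\ln(1/\kappa)\le\eps\le\kappa$, then $e^{-C\kappa/\eps}\le q\le e^{-c\kappa/\eps}$.
\item[(iv)] If $\eps\le c\kappa/\ln(1/\kappa)$, then $q=0$.
\end{itemize}
\end{theorem}

Since $\kappa/\eps=p/(1-p)$, part (iii) shows that the capacity stays bounded away from zero as $\kappa\to0$ at every fixed erasure rate $p\in[1/2,1)$.

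The proof occupies the next three subsections. It uses two descriptions of the Markov chain $W_{j+1}=(W_j-T_j)^++S_{j+1}$. The first is its transition density, which by direct integration is
\begin{equation}
k(x,y)=e^{-\lambda x-y}\,\frac{1+\lambda e^{(1+\lambda)\min(x,y)}}{1+\lambda}.
\label{eq:kernel}
\end{equation}
The second is an exact embedding in Brownian motion.

\begin{lemma}
\label{lem:brown}
Let $X$ be the stationary diffusion on $[0,\infty)$ with generator $\mc Lg=g''-\eps g'$, reflected at $0$. Sampled at the points of an independent Poisson process of rate $\lambda$, it has the law of $(W_j)$.
\end{lemma}
\begin{IEEEproof}
Let $Y_t=\sqrt2B_t-\eps t$ be the driving motion and $\underline Y_t$ its running minimum. Then $X_t=(X_0+\underline Y_t)^++(Y_t-\underline Y_t)$. The roots of $\theta^2-\eps\theta=\lambda$ are $1$ and $-\lambda$. By the Wiener--Hopf factorization~\cite{Kyp}, at an independent exponential time of rate $\lambda$ the variables $-\underline Y$ and $Y-\underline Y$ are independent exponentials of rates $\lambda$ and $1$. This is the recursion for $W_j$.
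\end{IEEEproof}

\subsection{Where the Memoryless Formula is Exact}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mm1}(i)]
We construct a stationary binary Markov chain $\mbf G$ that flips with the same probability $\beta=\eps^2/18$ from either state, and satisfies $G_j\le U_j$ for $j\ge1$. This suffices. Indeed, $1-\mbf G$ has the law of $\mbf G$, so there is a copy $\mbf U'$ of $\mbf U$ with $U'_j\ge1-G_j$. Then $U_j+U'_j\ge1$, so $\PR(U_j=U'_j=1)=1-2p$, and Lemma~\ref{lem:coupling} applies.

Let $h(w)=\cosh(\eps w/3)$. Since $\sinh\ge\cosh-1$ on $[0,\infty)$,
\[
\mc L\cosh(\theta w)\le-\theta(\eps-\theta)\cosh(\theta w)+\eps\theta .
\]
Taking $\theta=\eps/3$ and $\theta=2\eps/3$ shows that both $g=h$ and $g=h^2$ satisfy $\mc Lg\le-4\beta(g-2)$ and $g'(0)=0$. So $e^{4\beta t}(g(X_t)-2)$ is a supermartingale, and Lemma~\ref{lem:brown} gives
\[
\EX[g(W_{j+1})\mid W_j]-2\le\frac{\lambda}{\lambda+4\beta}\,(g(W_j)-2).
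\]
As $\lambda+4\beta\le1$, it follows that for any law of $W_j$ and any $K\ge4$,
\begin{equation}
\EX g(W_j)\le K\quad\Longrightarrow\quad\EX g(W_{j+1})\le(1-2\beta)K .
\label{eq:drift}
\end{equation}
Moreover, the erasure probability at waiting time $w$ is at most $\kappa w\le(3\kappa/\eps)h(w)\le\beta h(w)/8$, by the hypothesis $\eps^3\ge432\kappa$.

We define $G_j$ from $(W_i,U_i)_{i\le j}$ and independent randomness, maintaining the bounds
\begin{equation}
\EX[h(W_j)^2\mid G_0,\dots,G_j]\le16\ \text{ if }G_j=1,\qquad
\EX[h(W_j)\mid G_0,\dots,G_j]\le4\ \text{ if }G_j=0 .
\label{eq:invariant}
\end{equation}
Let $G_0$ be an independent fair bit. The bounds hold because $\EX h(W_0)^2=7/5$. For the inductive step, condition throughout on $G_0,\dots,G_j$. This does not change the transition from $W_j$ to $(W_{j+1},U_{j+1})$, so~\eqref{eq:drift} applies. Write $Y=h(W_{j+1})$.

Suppose $G_j=1$, so that $\EX Y^2\le16(1-2\beta)$ and $\EX Y\le4$. Choose $a\in[0,\beta]$ so that $r(y)=\min(1,a+\beta y/8)$ has $\EX r(Y)=\beta$. Since $r(Y)$ bounds the erasure probability, we can choose the event $\{G_{j+1}=0\}$ to contain $\{U_{j+1}=0\}$ and to have probability $r(Y)$ given $W_{j+1}$. Its complement has probability $1-\beta$, so $\EX[Y^2\mid G_{j+1}=1]\le16$. As $r$ is $(\beta/8)$-Lipschitz,
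\[
\EX[Y\mid G_{j+1}=0]=\EX Y+\frac{\operatorname{Cov}(Y,r(Y))}{\beta}\le\EX Y+\frac{16-(\EX Y)^2}{8}\le4 .
\]

Suppose $G_j=0$, so that $\EX Y\le4(1-2\beta)$. By Markov's inequality, $\PR(Y\le4)\ge2\beta$. On this event the erasure probability is at most $1/2$, so $\PR(Y\le4,\,U_{j+1}=1)\ge\beta$. Let $\{G_{j+1}=1\}$ be a subevent of $\{Y\le4,\,U_{j+1}=1\}$ of probability exactly $\beta$. On it $Y^2\le16$, and given its complement $Y$ has mean at most $4$.

In both cases~\eqref{eq:invariant} persists, $G_{j+1}\le U_{j+1}$, and the flip probability given the history of $\mbf G$ is $\beta$.
\end{IEEEproof}

\subsection{Where the Memoryless Formula is Exceeded}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mm1}(ii) and the lower bound in (iii)]
We may assume $\eps\le1/2$. Theorem~\ref{thm:heavy} with $\sigma^2=5$ covers the range $\eps\le\kappa$, in which $(1-2p)^+=0$. For $\kappa\le\eps\le c\kappa^{1/3}$, we show that a very long run of erasures is more likely than an equally long run of survivals, and apply~\eqref{eq:check}.

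The event $V_1>3\eps n$ has probability $\lambda e^{-3\eps^2n}$, and $\EX\xi_j\ge-2\eps$. Given this event, the law of large numbers shows that $\min_{1\le j\le n}V_j\ge\eps n/2$ with probability tending to one. All $n$ qubits are then erased with probability at least $1-ne^{-\kappa\eps n/2}$. So, for large $n$,
\[
\PR(U^n=\emptyset)\ge\tfrac14e^{-3\eps^2n}.
\]

Next, $\PR(U^n=[n])=\EX\exp(-\kappa\sum_{j=1}^nW_j)$. Let $n$ be a multiple of $m=\lceil\kappa^{-2/3}\rceil$, and cut $[n]$ into blocks of length $m$. Since $W_j\ge\xi_1+\dots+\xi_j$, the sum of the $W_j$ over the first block is at least $Z^+$, where $Z=\sum_{i=1}^m(m+1-i)\xi_i$. The other blocks give independent copies of $Z$. For small $\kappa$ and $\eps\le\kappa^{1/3}$, the variable $\kappa Z$ has mean at least $-2$ and variance at least $2/3$. The $\xi_i$ have uniformly bounded third moments and variance at least $2$. So the Berry--Esseen theorem gives $\PR(\kappa Z\ge1)\ge c_1$ for an absolute $c_1>0$ and all small $\kappa$. Hence
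\[
\PR(U^n=[n])\le(1-c_1/2)^{n/m}\le\exp(-c_1\kappa^{2/3}n/4).
\]
If $12\eps^2<c_1\kappa^{2/3}$, the last term of~\eqref{eq:check} is positive for large $n$.
\end{IEEEproof}

The gain does not require $\kappa$ to be small. Take any $\kappa\in(0,1)$ and $\eps=\kappa$, so that exactly half of the qubits are erased. The chain $(W_j)$ is reversible, because $e^{-\eps x}k(x,y)$ is symmetric. Given $W_2=w$, qubits $1$ and $3$ therefore survive independently, each with probability
\[
g(w)=\frac{\lambda e^{-\kappa w}-\kappa e^{-\lambda w}}{(1+\kappa)(\lambda-\kappa)},
\]
read as a limit when $\kappa=1/2$. Integrating $(1-e^{-\kappa w})(1-g)^2-e^{-\kappa w}g^2$ against $\kappa e^{-\kappa w}dw$ and using~\eqref{eq:check} with $n=3$ gives
\[
q\ge\frac{\kappa^2(1-\kappa)^2(4+3\kappa)}{9(1+\kappa)^3(1+2\kappa)(2-\kappa)}>0 .
\]
For instance, at $\kappa=1/3$ three consecutive qubits are all erased with probability $35/160$ and all survive with probability $33/160$, so $q\ge1/240$.

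\subsection{Where the Capacity Vanishes}

For the remaining converse we need two queues that are never short at the same time.

\begin{lemma}
\label{lem:avoid}
There is an absolute constant $c_0>0$ such that, for every $\eps\in(0,1)$, two stationary copies of the $\MM$ queue can be coupled with $\max(W_j,W'_j)\ge c_0/\eps$ for all $j\ge1$.
\end{lemma}
\begin{IEEEproof}
We find $b,\ell>0$ such that two stationary reflected diffusions with generator $g''-2bg'$ can be coupled with $\max(X_t,X'_t)\ge\ell$ for all $t$. Brownian scaling and Lemma~\ref{lem:brown}, with one Poisson process for both copies, then give the claim with $c_0=2b\ell$. The idea is to mark some excursions above $\ell$, and to hide the unmarked part of each path inside the marked excursions of the other.

\emph{Step 1: Excursions.} We use the following facts about one-dimensional diffusions~\cite{PY}. Indexed by a suitably normalized local time, the excursions from $\ell$ form a Poisson process. The intensities $\nu_\pm$ of the lengths of upward and downward excursions have exponents $\Phi_\pm(s)=\int(1-e^{-st})\nu_\pm(dt)$ given by $\Phi_+=-v'(\ell)/v(\ell)$ and $\Phi_-=u'(\ell)/u(\ell)$. Here $u$ and $v$ solve $g''-2bg'=sg$, with $u'(0)=0$ and $v$ vanishing at infinity. With $z=\sqrt{s+b^2}$, this gives
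\[
\Phi_+(s)=z-b,\qquad\Phi_-(s)=\frac{s}{z\coth(z\ell)-b}.
\]
Thus $\nu_+$ has density $\nu(t)=(4\pi)^{-1/2}t^{-3/2}e^{-b^2t}$. Put $\beta=b^2+3/2$. On any fixed complex disc, $\Phi_-$ is analytic and $O(\ell)$ for small $\ell$. Its Taylor coefficients at $0$ give the moments of $\nu_-$, so
\begin{equation}
\int(e^{\beta t}-1)\,\nu_-(dt)=-\Phi_-(-\beta)\longrightarrow0\qquad\text{as }\ell\to0 .
\label{eq:down}
\end{equation}

\emph{Step 2: Marking.} The function $e^{\beta t}\nu(t)$ decreases on $(0,1]$ and increases on $[1,\infty)$. Define $f(t)=\nu(1)e^{\beta(1-t)}$ for $t<1$, and $f(t)=\nu(t)$ for $t\ge1$. Then $f\le\nu$, and $e^{\beta t}f(t)$ is nondecreasing. Independently mark each upward excursion of length $t$ with probability $f(t)/\nu(t)$. Marked excursions have finite total intensity $m=\int_0^\infty f$. The lengths of all other excursions have intensity $\nu_0(dt)=\nu_-(dt)+(\nu-f)(t)\,dt$, whose exponent we call $\Phi_0$.

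We choose $b$ and $\ell$ so that
\begin{equation}
m+\Phi_0(-\beta)\ge0 .
\label{eq:lundberg}
\end{equation}
This inequality is equivalent to
\[
\int(e^{\beta t}-1)\,\nu_-(dt)+\int_0^1(e^{\beta t}-1)\nu(t)\,dt\le e^\beta\nu(1)+\int_1^\infty\nu(t)\,dt .
\]
Set $b=0$ and multiply by $\sqrt{4\pi}$. The right side becomes $e^{3/2}+2>6$. The second integral on the left is at most $13/3$, since $e^{3t/2}-1\le3t/2+2t^2$ on $[0,1]$. By continuity in $b$ and by~\eqref{eq:down}, we can fix a small $b>0$, and then a small $\ell>0$, for which~\eqref{eq:lundberg} holds.

\emph{Step 3: Comparing durations.} Started at $\ell$, the path consists of independent pieces, which are alternately unmarked stretches and marked excursions. A stretch lasts for an exponential amount of local time with rate $m$. So its duration $\Lambda$, and the duration $\Gamma$ of a marked excursion, satisfy
\[
\EX e^{-s\Lambda}=\frac{m}{m+\Phi_0(s)},\qquad\EX e^{-s\Gamma}=\frac{\hat f(s)}{m},
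\]
where $\hat f$ is the Laplace transform of $f$. The ratio $\EX e^{-s\Gamma}/\EX e^{-s\Lambda}$ is $m^{-2}$ times the product of
\begin{align*}
(s+\beta)\hat f(s)&=f(0)+\int_0^\infty e^{-st}(f'+\beta f)(t)\,dt\qquad\text{and}\\
\frac{m+\Phi_0(s)}{s+\beta}&=\frac{m+\Phi_0(-\beta)}{s+\beta}+\int\nu_0(dt)\int_0^te^{\beta(t-y)}e^{-sy}\,dy .
\end{align*}
By Step 2, both factors are Laplace transforms of positive measures. The ratio equals $1$ at $s=0$. Hence $\Gamma$ has the law of $\Lambda+Z$ for some $Z\ge0$ independent of $\Lambda$.

\emph{Step 4: The coupling.} Take independent copies $\Lambda_i,\Lambda'_i$ of $\Lambda$ and $Z_i$ of $Z$. Cut time into consecutive intervals of lengths
\[
\Lambda_1,\ \Lambda'_1,\ Z_1,\ \Lambda_2,\ \Lambda'_2,\ Z_2,\ \dots
\]
Let $X$ perform stretches of durations $\Lambda_i$ and marked excursions of durations $\Lambda'_i+Z_i$. Let $X'$ start at time $\Lambda_1$, and perform stretches of durations $\Lambda'_i$ and marked excursions of durations $Z_i+\Lambda_{i+1}$. Draw each piece independently from its conditional law given its duration.

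For each process, the successive durations are independent and have the correct laws. So each is a copy of the diffusion started at $\ell$. At every time after $\Lambda_1$, at least one of them is in a marked excursion, and so $\max(X_t,X'_t)\ge\ell$.

As $t\to\infty$, each of the paths $X_{t+\cdot}$ and $X'_{t+\cdot}$ converges in law to the stationary diffusion. The pairs are therefore tight. The constraint defines a closed set of pairs of paths, so any subsequential limit is the required coupling.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mm1}(iv) and the upper bound in (iii)]
Both follow once we show that, for $\kappa\le1$ and $\eps\le c_0$,
\begin{equation}
q\le\left(e^{-c_0\kappa/\eps}-\kappa/10\right)^+ .
\label{eq:converse}
\end{equation}
The subtracted term arises because even a qubit in a short queue has some chance of erasure.

Let $L=c_0/\eps\ge1$ and $J_j=\mbf 1(W_j<L)$. Condition on $J_j=1$ and on all $(W_i,U_i)$ with $i\ne j$. Then $W_j$ has density proportional to $k(W_{j-1},w)k(w,W_{j+1})$ on $[0,L)$. By~\eqref{eq:kernel}, its logarithmic derivative is at least $-2$. The interval $[1/2,1)$ thus has at least $1/e$ times the mass of $[0,1/2)$. So qubit $j$ is erased with conditional probability at least $(1-e^{-\kappa/2})/(1+e)\ge\kappa/10$. Consequently,
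\[
s_j:=\PR(U_j=1\mid\mbf J,U_1,\dots,U_{j-1})\le
\begin{cases}1-\kappa/10,&J_j=1,\\ e^{-\kappa L},&J_j=0.\end{cases}
\]
Note also that $e^{-\kappa L}\le1-\kappa/10$.

By Lemma~\ref{lem:avoid}, we can couple two copies $\mbf J,\mbf J'$ with $J_jJ'_j=0$ for all $j$. Take i.i.d.\ uniform variables $\zeta_j$ on $[0,1]$, independent of this pair. Generate the erasures successively by $U_j=\mbf 1(\zeta_j<s_j)$ and $U'_j=\mbf 1(1-\zeta_j<s'_j)$, where $s'_j$ is computed from the primed sequences. This is a self-coupling, and
\[
\PR(U_j=U'_j=1)=\EX(s_j+s'_j-1)^+\le(e^{-\kappa L}-\kappa/10)^+ .
\]
Lemma~\ref{lem:coupling} now gives~\eqref{eq:converse}.
\end{IEEEproof}

\subsection{The Best Arrival Rate}

We return to the tradeoff between redundancy and load raised in~\cite{CJM}. The best quantum throughput, over all codes and Poisson arrival rates, is $\sup_\lambda Q$.

\begin{corollary}
Let $Q_0=(\sqrt{1+\kappa}-\sqrt{2\kappa})^2$. For the $\MM$ erasure queue-channel and all small enough $\kappa$,
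\[
Q_0<\sup_{0<\lambda<1}Q\le Q_0+4^{-1/(3\sqrt\kappa)}.
\]
\end{corollary}
\begin{IEEEproof}
The maximum of $\lambda(1-2p)$ is $Q_0$, attained at $\eps=\sqrt{2\kappa(1+\kappa)}-\kappa$. For small $\kappa$, this point lies in the range of Theorem~\ref{thm:mm1}(ii), which gives the first inequality.

For the second, take two independent queues with survival probabilities $\eta_j=e^{-\kappa W_j}$ and $\eta'_j=e^{-\kappa W'_j}$. Generate their erasures from opposite uniform variables, as above. With $a=\eps/\kappa$, we have $\PR(\eta_j\le y)=y^a$. So Lemma~\ref{lem:coupling} gives
\[
q\le\EX(\eta_1+\eta'_1-1)^+=1-2p+\int_0^1y^a(1-y)^a\,dy\le1-2p+4^{-a}.
\]
This proves the claim for $a\ge1/(3\sqrt\kappa)$. For smaller $a$, we have $Q\le1-p\le1/(1+3\sqrt\kappa)$, which is less than $Q_0$ when $\kappa$ is small.
\end{IEEEproof}

Thus a designer who can choose the arrival rate loses very little by interleaving and treating the erasures as independent. A designer who must operate at $\eps\le\kappa$ gets rate zero in this way, although positive rates may be available.

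\section{Concluding Remarks and Future Work}

We have characterized the stationary ergodic qubit erasure channels with zero quantum capacity. The familiar limit of fifty percent is the form that this criterion takes for independent erasures. For the $\MM$ queue, the tolerable erasure rate tends to one as the coherence time grows, and we have located both transitions of the capacity up to constant factors.

We did not optimize the constants, and the rate guaranteed by Theorem~\ref{thm:heavy} is numerically tiny. Sharp thresholds, and the exact capacity between them, remain open. Our converses for queues use the Brownian embedding of the $\MM$ chain. It would be interesting to extend them to other service distributions, and to find the service distribution that is best for quantum information.

\end{document}
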